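# Cache-Aided Private Information Retrieval When the Databases Can Probe the Cache

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval (PIR) of one of $K\ge2$ messages, each of $L$ bits, from $N\ge2$ replicated, non-colluding databases. The user has prefetched an uncoded fraction $0<r<1$ of every message, in equal shares from the databases. In the model of Wei, Banawan and Ulukus, a database knows its own share and nothing else about the cache. We ask what happens if it can also test whether $t$ bits of its choice are cached, without the user knowing which ones. Let $q=\frac{1-r}{N(1+(N-2)r)}$. For $1\le t\le L^{o(1)}$ and $L\to\infty$, the optimal normalized download cost under perfect privacy is at most $(1-r)(1+q+\dots+q^{K-1})$, and at least this value minus $\frac1K$. Our bounds coincide for $K=2$ and as $K\to\infty$. In these two cases the first probe strictly raises the cost, and the next $L^{o(1)}$ probes do not raise it further. We also show that for a sufficiently small $\delta=\delta(N,K,r)>0$, the cost against $\delta L$ probes is still strictly below that of a fully known cache.

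## I. Introduction

The contents of a cache are hard to keep completely secret. A server may see a few lines of another server's log, or it may time a request to find out whether an item is stored locally [1]. This matters for private retrieval, because part of the benefit of a cache comes from the servers' ignorance of it. In this paper, we study how much of this benefit survives a small leak.

In PIR [2], a user downloads one of $K$ messages from $N$ databases while hiding its index from each of them. Sun and Jafar [3] showed that the optimal normalized download cost is $1+\frac1N+\dots+\frac1{N^{K-1}}$. Tandon [4] showed that a cache of relative size $r$, if known to all databases, only multiplies this cost by $1-r$. Wei, Banawan and Ulukus obtained a further gain for an uncoded cache that is unknown to the databases [5]. They then showed that a gain remains when each database knows the share that it supplied [6].

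Other models protect the identities of the side information messages [7], [8], protect a part of them designated by the user [9], or allow the queries to leak some information about the demand [10]. In all of these works, the user knows what each database has learned about the side information before the retrieval.

The closest work is [6], and its scheme depends on this assumption. With two messages and $r=\frac1N$, a database is asked for the sum of an uncached desired bit and a cached undesired bit. Learning whether either bit is cached reveals the demand. A user who cannot rule out such a leak can fall back on the scheme of [4]. We ask whether this is necessary.

We let each database probe $t$ positions of the cache, adaptively and after seeing its query, and we require perfect privacy. For $t\le L^{o(1)}$, we achieve the cost of a fully known cache with $N$ replaced by the larger number $1/q$. We prove a converse that needs only one probe and applies to all schemes, linear or not. The bounds match for $K=2$ and as $K\to\infty$, and they always differ by at most $\frac1K$. For example, with two databases, many messages and $r=\frac12$, the cost is $\frac12$ without probes, $\frac23$ for $1\le t\le L^{o(1)}$, and $1$ for a fully known cache.

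Several ingredients come from other settings. The adversary is modeled on probing attacks against circuits [11], and the privacy constraint is a form of bounded indistinguishability [12]. That rank can detect structure which low-order marginals hide is used in [13], [14]. Our basic code shifts one coordinate of a random label, as in [15]. Its protection against many probes uses products of codes, as in [16], [17], and a nearly invariant space of polynomials, as in [18], [19]. The converse uses Fujishige's lexicographically optimal base of a polymatroid [20].

## II. System Model

Fix $N\ge2$, $K\ge2$ and a rational $r\in(0,1)$. Every database stores $W_1,\dots,W_K$, which together consist of $KL$ independent uniform bits. Let $E_k$ be the set of the $L$ positions of $W_k$, and let $E=\bigcup_kE_k$. We write $W(X)$ for the bits at the positions $X\subseteq E$.

Prefetching is as in [6]. The user draws a map $h:E\to\{0,1,\dots,N\}$ uniformly among those that take each nonzero value exactly $rL/N$ times on each $E_k$. The positions $\mathbb H_n=h^{-1}(n)$ are cached from database $n$, and the positions $\mathbb U=h^{-1}(0)$ are uncached. The cache is $Z=W(E\setminus\mathbb U)$.

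To retrieve $W_\theta$, the user generates queries $Q_1,\dots,Q_N$ from $\theta$, $h$ and private randomness, independently of the messages. The answer $A_n$ is a function of $Q_n$ and the messages. For every $\theta$, we require
$$H(W_\theta\mid Z,h,Q_{1:N},A_{1:N})=o(L).\tag{1}$$

Probing a position $x$ reveals $h(x)$. A scheme is *$t$-private* if, for every $n$ and every $T\subseteq E$ with $|T|\le t$,
$$\text{the distribution of }(Q_n,\mathbb H_n,h|_T)\text{ does not depend on }\theta.\tag{2}$$
Adding the messages and $A_n$ to this tuple changes nothing. Condition (2) also covers adaptive probes made after the query is seen, since each possible transcript specifies $Q_n$, $\mathbb H_n$ and $h$ on at most $t$ positions. The case $t=0$ is the model of [6].

The download cost is $D=\max_\theta\sum_nH(A_n)$. For $t=t(L)$, let $D_t^*(r)$ be the infimum of $\limsup D/L$ over sequences of $t(L)$-private schemes that satisfy (1) and have $L\to\infty$. The notation $t\le L^{o(1)}$ means that, for each $\alpha>0$, eventually $t\le L^\alpha$. Limits in $K$ are taken after the limit in $L$. Throughout,
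$$\rho=\frac{(N-1)r}{1-r},\qquad q=\frac1{N(1+\rho)}=\frac{1-r}{N(1+(N-2)r)}.$$

## III. Main Results

**Theorem 1 (Outer bound).** *For every $\epsilon>0$, there is $\alpha=\alpha(N,K,r,\epsilon)>0$ such that $D_t^*(r)\le\bar D(r)+\epsilon$ whenever $t\le L^\alpha$, where*
$$\bar D(r)=(1-r)\sum_{j=0}^{K-1}q^j.$$
*In particular, $D_t^*(r)\le\bar D(r)$ for $t\le L^{o(1)}$.*

Theorem 1 is proved in Section IV. The schemes are linear and have zero error.

**Theorem 2 (Inner bound).** *For every $t\ge1$,*
$$D_t^*(r)\ge\tilde D(r)=(1-r)\left(1+\frac{q}{1-\frac{K-2}{K-1}\,q}\right).$$
*If $t\ge\delta KL$ for a constant $0<\delta\le1$, the same bound holds with $q$ replaced by the larger number $q_\delta=\frac1{N(1+(1-\delta)\rho)}$.*

Theorem 2 is proved in Section V.

**Corollary 1 (Optimal tradeoff for two and for many messages).** *Let $1\le t\le L^{o(1)}$. For $K=2$,*
$$D_t^*(r)=1-r+\frac{(1-r)^2}{N(1+(N-2)r)}.$$
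*Moreover,*
$$\lim_{K\to\infty}D_t^*(r)=\frac N{N-1}\cdot\frac{(1-r)(1+(N-2)r)}{1+(N-1)r}.$$

**Proof:** For $K=2$, both bounds equal $(1-r)(1+q)$. As $K\to\infty$, both tend to $(1-r)/(1-q)$. ∎

By the second part of Theorem 2, both formulas fail once a fixed fraction of the positions can be probed. Some gain survives even then.

**Theorem 3 (Linearly many probes).** *There is $\delta=\delta(N,K,r)>0$ such that, for $t\le\delta L$,*
$$D_t^*(r)<(1-r)\sum_{j=0}^{K-1}N^{-j}.$$

When the leaked positions do not depend on the query, statistical privacy allows a wider range of $t$.

**Corollary 2 (Leaks fixed in advance).** *Weaken (2) by requiring only that, for each fixed $T$, the distributions for different $\theta$ be within total variation distance $o(1)$, uniformly in $T$. Then, for every fixed $\alpha>0$ and $1\le t\le L^{1-\alpha}$, the optimal cost lies between $\tilde D(r)$ and $\bar D(r)$.*

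Theorem 3 and Corollary 2 are proved in the Appendix.

## IV. Achievable Scheme

### A. Motivating Example: $K=3$, $N=2$, $r=\frac13$ and One Probe

Let $L=6$. Denote the privately permuted bits of the three messages by $a_i,b_i,c_i$, where $(a_n,b_n,c_n)$ is cached from database $n$. To retrieve the first message, the user requests the following sums, in a uniformly random order at each database.

| DB1 | DB2 |
|---|---|
| $a_3+b_2+c_2$ | $a_5+b_1+c_1$ |
| $a_2+b_3+c_3$ | $a_6+b_3+c_3$ |
| $a_4+b_4+c_4$ | $a_1+b_4+c_4$ |

The first row gives $a_3$ and $a_5$, the second gives $a_6$, and the third gives $a_4$. At either database, exactly one of the three requested bits of each message is cached. Hence any requested bit is cached with probability $\frac13$, whatever the demand. All other positions outside the database's own share are uncached.

The scheme is therefore 1-private and has cost $1$. It works for any $K$, and by Corollary 1 it is optimal as $K\to\infty$.

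Two probes break this scheme, because two undesired bits in one sum always have the same status. We first generalize the example, and then remove such correlations.

### B. Templates

A *template* has disjoint sets of *cells* $\mathcal C_1,\dots,\mathcal C_K$, each cell holding one bit. It also has linear maps $R_z$, indexed by *labels* $z$, from the cell contents to binary strings of a fixed length.

Given $\theta$, the user draws a *pattern* $\Lambda$, which marks exactly $\ell$ cells of each $\mathcal C_k$ as *live* and the other $\ell'$ as *dead*. Independently of $\Lambda$, the user draws labels $z^{(1)},\dots,z^{(N)}$. We speak of a *$t$-template* if the following hold.

- **(T1)** Neither the distribution of any single label, nor the distribution of $\Lambda$ on any $t$ cells, depends on $\theta$.
- **(T2)** Suppose that each database $n$ applies $R_{z^{(n)}}$ to its own cell contents, that dead cells are zero, and that the contents of $\mathcal C_k$, $k\ne\theta$, are the same at all databases. Then the user can compute from the outputs the contents of $\mathcal C_\theta$ at every database.

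The *cost* of a template is its output length divided by $\ell$. Its *load* is $\ell'/\ell$. Independent $t$-templates placed side by side form a $t$-template. A symbol of a binary extension field is treated as a group of cells that share one mark.

**Lemma 1.** *If $\ell/(1-r)$ is an integer, a $t$-template of cost $d$ and load at most $\rho$ gives a zero-error $t$-private scheme with $L=N\ell/(1-r)$ and $D/L\le(1-r)d$.*

The integrality condition can always be met by taking a number of copies that depends only on $r$.

**Proof:** Each message has $N\ell$ uncached positions, and $\rho\ell\ge\ell'$ cached positions outside $\mathbb H_n$. The user builds injections $\pi_n$ from cells to positions, with $\pi_n(\mathcal C_k)\subseteq E_k$, by making the following choices uniformly and independently.

1. For $k\ne\theta$, the live cells of $\mathcal C_k$ go to uncached positions, by one injection common to all databases.
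2. The $N\ell$ pairs of a database and a live cell of $\mathcal C_\theta$ go bijectively to the uncached positions of $W_\theta$.
3. For each $n$, the dead cells go to cached positions outside $\mathbb H_n$.

The query is $Q_n=(z^{(n)},\pi_n)$. The database fills the cells according to $\pi_n$ and applies $R_{z^{(n)}}$. The user subtracts the contribution of the dead cells and decodes by (T2).

For privacy, fix $n$ and condition on $\Lambda$. Call $(h,\pi)$ *compatible* if $\pi$ sends live cells to uncached positions and dead cells to cached positions outside $\mathbb H_n$. Every $h$ has the same number of compatible injections, so $(h,\pi_n)$ is uniform over compatible pairs, for every $\theta$.

By symmetry among the positions of each message, $(\pi_n,\mathbb H_n)$ is uniform subject to $\mathbb H_n$ avoiding the image of $\pi_n$. In particular, it is independent of $\Lambda$. Given this pair and $\Lambda$, the map $h$ is uniform among the compatible ones.

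Now let two patterns agree on $\pi_n^{-1}(T)$. They have equally many live cells in each message. Hence a permutation of $\operatorname{im}\pi_n\setminus T$ within each message carries the compatible maps for one pattern to those for the other, and leaves $h|_T$ unchanged. Thus the conditional distribution of $h|_T$ depends on $\Lambda$ only through the at most $t$ cells $\pi_n^{-1}(T)$. The label is independent of all these variables, so (T1) gives (2). ∎

### C. The Basic Code

Let $b\ge2$ be a power of two, let $J\subseteq\mathbb F_b$ have size $a\ge1$, and let $\mathbb F=\mathbb F_B$ be an extension of $\mathbb F_b$. Let $G$ be the $a\times b$ Vandermonde matrix with columns $G_j=(1,j,\dots,j^{a-1})^{\mathsf T}$, $j\in\mathbb F_b$. Any $a$ of its columns are independent.

Put $\mathcal A=\mathbb Z_N\times\mathbb F_b$. For $u\in\mathbb Z_N$, fix a basis $v_{u,1},\dots,v_{u,Nb-a}$ of
$$\mathcal V_u=\{v\in\mathbb F^{\mathcal A}:Gv(u,\cdot)=0\}.$$

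A *slot* of message $k$ is a tuple $x=(k,i_{-k},l,j)$, where $i_{-k}=(i_{k'})_{k'\ne k}\in\mathcal A^{K-1}$, $1\le l\le Nb-a$ and $j\in\mathbb F_b$. Set $j_k(x)=j$. For $k'\ne k$, let $j_{k'}(x)$ be the $\mathbb F_b$-component of $i_{k'}$.

For slot values $w(x)\in\mathbb F$ and a label $z\in\mathbb Z_N^K$, define an array indexed by $i\in\mathcal A^K$, with entries in $\mathbb F^a$, by
$$R_z(w)(i)=\sum_{k=1}^K\sum_l v_{z_k,l}(i_k)\sum_{j\in\mathbb F_b}w(k,i_{-k},l,j)\,G_j.\tag{3}$$
Each of the $a$ components of this array is annihilated by the tensor product of the $K$ surjections $v\mapsto Gv(z_k,\cdot)$. The array is therefore described by $a((Nb)^K-a^K)$ symbols.

The user draws $z$ uniformly and obtains $z^{(n)}$ by adding $n$ to the coordinate $z_\theta$. Each label is then uniform. For $\sigma\in\mathbb F_b$, call a slot $x$ *$\sigma$-live* if $j_\theta(x)+\sigma\in J$.

**Lemma 2.** *Fix $\sigma$. Suppose that only $\sigma$-live slots have nonzero values, and that the undesired slots have the same values at all databases. Then the $N$ arrays determine the values of the slots of message $\theta$ at every database.*

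**Proof:** Fix $i_{-\theta}$ and one of the $a$ components, and let $i_\theta$ vary. The array of database $n$ restricts to $v_n+y\in\mathbb F^{\mathcal A}$. Here $v_n\in\mathcal V_{z_\theta+n}$ comes from the term $k=\theta$ of (3). The vector $y$ comes from the other terms and does not depend on $n$.

By assumption, $y(u,j)=0$ unless $j+\sigma\in J$. Applying $G$ to row $z_\theta+n$ of $v_n+y$ gives $Gy(z_\theta+n,\cdot)$. This determines that row of $y$, since the row is supported on $a$ known columns. The $N$ databases thus determine all of $y$, and hence every $v_n$.

Expanding in the chosen bases, for all $a$ components, gives the vectors $\sum_jw(\theta,i_{-\theta},l,j)G_j$. Each involves only $a$ live values, and so determines them. ∎

Each message has $a(Nb-a)(Nb)^{K-1}$ $\sigma$-live slots, which is a fraction $a/b$ of its slots. Drawing $\sigma$ uniformly gives a 1-template of load $(b-a)/a$ and cost
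$$\frac{(Nb)^K-a^K}{(Nb-a)(Nb)^{K-1}}=\sum_{j=0}^{K-1}\Big(\frac a{Nb}\Big)^j.\tag{4}$$

### D. From One Probe to Many Probes

The correlations in the basic code arise because all slots share one $\sigma$. We replace each slot by a block of symbols and give every symbol its own $\sigma$. These values will be $B$-wise independent, yet the user will be able to separate the answers according to them.

**Lemma 3.** *Fix $b$, an integer $m\ge2$ and $\epsilon>0$. There is $s$ such that, for every extension $\mathbb F=\mathbb F_B$ of $\mathbb F_b$, there exist $m$ disjoint sets $\Omega_x\subseteq\mathbb F^s$ of a common size $\kappa\ge B^s/(2m)$, linear spaces $C,C^+$ of functions $\mathbb F^s\to\mathbb F$, and a random map $\chi:\mathbb F^s\to\mathbb F_b$, with the following properties.*

1. *The values of $\chi$ at any $B$ distinct points are independent and uniform.*
2. *Every function $\Omega_x\to\mathbb F$ is the restriction of a member of $C$.*
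3. *For every realization of $\chi$, every $\sigma\in\mathbb F_b$ and every $c\in C$, we have $\mathbf 1[\chi=\sigma]\,c\in C^+$.*
4. *$\dim C^+\le(1+\epsilon)\kappa$.*

**Proof:** Choose $s$ with $\sqrt s\ge\max\{2m,4bm/\epsilon\}$. For $u\in\mathbb F^s$, draw independent uniformly random functions $g_u:\mathbb F\to\mathbb F_b$, and set
$$\chi(\omega)=\sum_{u\in\mathbb F^s}g_u(u\cdot\omega).$$
Take $B$ distinct points and let $\omega$ be one of them. Since $B-1$ hyperplanes cannot cover $\mathbb F^s$, some $u$ satisfies $u\cdot\omega\ne u\cdot\omega'$ for all the other points $\omega'$. The variable $g_u(u\cdot\omega)$ occurs in $\chi(\omega)$ and in no $\chi(\omega')$. This proves property 1.

Let $C_\Delta$ be the space of polynomial functions of total degree at most $\Delta$. Its dimension $\kappa_\Delta$ is the number of $e\in\{0,\dots,B-1\}^s$ with $\sum_ie_i\le\Delta$.

Write $e_i=\frac B2e_i'+e_i''$ with $e_i'\in\{0,1\}$ and $0\le e_i''<\frac B2$. Given $e''$, at most one value of $\sum_ie_i'$ puts $\sum_ie_i$ in a given run of $B/2$ consecutive integers. Therefore,
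$$\kappa_{\Delta+B/2}-\kappa_\Delta\le\Big(\frac B2\Big)^s\binom s{\lfloor s/2\rfloor}\le\frac{B^s}{\sqrt s}.\tag{5}$$

Take the largest $\Delta$ with $m\kappa_\Delta<B^s$, and put $\kappa=\kappa_\Delta$, $C=C_\Delta$ and $C^+=C_{\Delta+bB}$. By (5),
$$\kappa\ge\frac{B^s}m-\frac{B^s}{\sqrt s}\ge\frac{B^s}{2m},\qquad \dim C^+-\kappa\le\frac{2bB^s}{\sqrt s}\le\epsilon\kappa.$$
This proves property 4. Each $g_u$ is a polynomial of degree less than $B$, so $\mathbf 1[\chi=\sigma]=1-(\chi-\sigma)^{b-1}$ has degree less than $bB$. This proves property 3.

Finally, identify $\mathbb F^s$ with $\mathbb F_{B^s}$, and let $\gamma$ be a primitive element. Multiplication by $\gamma$ is $\mathbb F$-linear, so $C$ restricts to a cyclic code on $1,\gamma,\dots,\gamma^{B^s-2}$. This code has dimension $\kappa$. Otherwise $C$ would contain the indicator of the origin, and by translation invariance it would contain all functions.

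In a cyclic code of dimension $\kappa$, any $\kappa$ consecutive coordinates form an information set. Since $m\kappa\le B^s-1$, we can take the $\Omega_x$ to be disjoint runs of $\kappa$ consecutive powers of $\gamma$. This proves property 2. ∎

**Proof of Theorem 1:** Apply Lemma 3 with one set $\Omega_x$ for each slot $x$ of the basic code. The number of slots does not depend on $B$.

The new template has one symbol $w(x,\omega,\sigma')$ for each slot $x$, each $\omega\in\Omega_x$ and each $\sigma'\in\mathbb F_b$. The symbol belongs to the message of $x$, and it is live if
$$j_\theta(x)+\chi(\omega)+\sigma'\in J.\tag{6}$$
For each $(x,\omega)$, exactly $a$ of the $b$ symbols are live. Hence the number of live cells is fixed, and the load is $(b-a)/a$.

The labels are those of the basic code. For each $\sigma'$ and each $c$ in a fixed basis of $C^+$, the database outputs the array (3) for the slot values
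$$w_{c,\sigma'}(x)=\sum_{\omega\in\Omega_x}c(\omega)\,w(x,\omega,\sigma').$$

*Privacy.* Any $B$ cells involve at most $B$ distinct points $\omega$, and each point determines its slot $x$. By property 1, the corresponding values $j_\theta(x)+\chi(\omega)$ are independent and uniform for every $\theta$. By (6), they determine the marks of these cells. Thus (T1) holds with $t=B$.

*Decoding.* By linearity, the user has the arrays for all $c\in C^+$. Consider a desired symbol $(x_0,\omega_0,\sigma')$, and let $\sigma=\chi(\omega_0)$. By property 2, some $c_0\in C$ restricts on $\Omega_{x_0}$ to the indicator of $\omega_0$. By property 3, $c=\mathbf 1[\chi=\sigma]c_0$ lies in $C^+$.

When dead symbols are zero, (6) shows that $w_{c,\sigma'}(x)=0$ unless $x$ is $(\sigma+\sigma')$-live. The undesired slot values agree at all databases. Lemma 2 therefore yields $w_{c,\sigma'}(x_0)=w(x_0,\omega_0,\sigma')$ at every database. This is (T2).

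*Cost.* Relative to the basic code, the output length is multiplied by $b\dim C^+$ and the number of live symbols by $b\kappa$. The cost is thus at most $1+\epsilon$ times (4).

Choose a dyadic fraction $a/b\ge1/(1+\rho)$ close to $1/(1+\rho)$, and take $\epsilon$ small. The load is at most $\rho$, so Lemma 1 gives $B$-private schemes whose cost is as close to $\bar D(r)$ as desired. Keep $a,b,s$ fixed and let $B\to\infty$. Then $L=\Theta(B^s\log B)$, so eventually $B\ge L^{1/(s+1)}$. We may take $\alpha=1/(s+1)$. ∎

## V. Converse Proof

We spread the entropy of each answer over the message positions, using only what the answering database can see. One probe then suffices to make the expected weight on uncached positions independent of the demand.

A *polymatroid* is a non-decreasing submodular set function that vanishes on the empty set. For a function $\tau$ on positions, write $\tau(X)=\sum_{x\in X}\tau(x)$. The weights in the next lemma are the base introduced in [20]. We include a proof for completeness.

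**Lemma 4 (Weights).** *Every polymatroid $f$ on a finite set has weights $\tau\ge0$ such that $\tau(X)\le f(X)$ for all $X$, with equality for every set $\{x:\tau(x)\le y\}$.*

*Let $F$ be a polymatroid on a subset $U$, with such weights $\tau_F$. If $F(S)-F(S')\ge f(S)-f(S')$ for all $S'\subseteq S\subseteq U$, then $\tau_F\ge\tau$ on $U$.*

**Proof:** Partition the ground set greedily. Given the union $X_{<i}$ of the earlier parts, choose a nonempty set $X_i$ outside it that minimizes
$$\frac{f(X_i\cup X_{<i})-f(X_{<i})}{|X_i|},$$
breaking ties by a fixed rule. Let $\tau$ equal this minimum on $X_i$. The minima are non-decreasing, because $X_i\cup X_{i+1}$ was a candidate at step $i$. The claimed equalities follow by telescoping. By minimality and submodularity,
$$\tau(X\cap X_i)\le f((X\cap X_i)\cup X_{<i})-f(X_{<i})\le f(X\cap X_{\le i})-f(X\cap X_{<i}).$$
Summing over $i$ gives $\tau(X)\le f(X)$.

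For the second claim, let $S=\{\tau_F\le y\}$, $S'=\{\tau\le y\}$ and $Y=S\setminus S'$. Then
$$y|Y|\ge\tau_F(Y)\ge F(S)-F(S\cap S')\ge f(S)-f(S\cap S')\ge f(S\cup S')-f(S')\ge\tau(Y).$$
Since $\tau>y$ on $Y$, the set $Y$ is empty. This holds for every $y$, so $\tau_F\ge\tau$. ∎

We prove both parts of Theorem 2 together, taking $\delta=0$ for the first. Put
$$M=K-1,\qquad E'=E_1\cup\dots\cup E_M,\qquad U=\mathbb U\cap E',\qquad L'=(1-r)L,\qquad\rho_\delta=(1-\delta)\rho.$$

Let $T_0$ consist of the first $\lfloor\delta L\rfloor$ positions of each of $E_1,\dots,E_M$. For large $L$, we have $|T_0|+1\le t$. The *view* of database $n$ is $V_n=(Q_n,\mathbb H_n,h|_{T_0})$.

Let $\mathcal G_n$ be $E'$ with $\mathbb H_n$ and the cached positions of $T_0$ removed. This set contains $U$ and is determined by $V_n$. A position is cached outside $\mathbb H_n$ with probability $r(N-1)/N$, so
$$\mathbb E\sum_n|\mathcal G_n\setminus U|=M\rho_\delta L'+O(1).\tag{7}$$

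Fix a realization of $(h,Q_{1:N})$, so that entropies are over the messages only. Define
$$f_n(X)=H(A_n\mid W(E\setminus X))\quad(X\subseteq\mathcal G_n),\qquad F(X)=H(A_{1:N}\mid W(E\setminus X))\quad(X\subseteq U).$$
These are polymatroids. Indeed, adding $x$ to $X$ increases $f_n$ by
$$1-H\big(W(x)\mid A_n,W(E\setminus(X\cup\{x\}))\big),$$
which is non-negative and non-increasing in $X$. The same argument applies to $F$.

For $S'\subseteq S\subseteq U$, we also have
$$F(S)-F(S')=I\big(A_{1:N};W(S\setminus S')\mid W(E\setminus S)\big)\ge f_n(S)-f_n(S').$$

Let $\tau_n$ be the weights of $f_n$. They lie in $[0,1]$ and are determined by $V_n$. On $U$, put $\mu=\max_n\tau_n$. Let $\xi=H(W_\theta\mid Z,A_{1:N})$ for the fixed realization. By (1), $\mathbb E\xi=o(L)$.

**Lemma 5 (Interference lower bound).** *For every $X\subseteq U$,*
$$F(X)\ge|X\cap E_\theta|+\mu(X\setminus E_\theta)-\xi.$$

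**Proof:** Since $W(E\setminus X)$ contains $Z$,
$$F(X)-F(X\setminus E_\theta)=I\big(A_{1:N};W(X\cap E_\theta)\mid W(E\setminus X)\big)\ge|X\cap E_\theta|-\xi.$$
By Lemma 4, $F(X\setminus E_\theta)\ge\tau_F(X\setminus E_\theta)\ge\mu(X\setminus E_\theta)$. ∎

For a bounded function $\phi$ on $[0,1]$ and $k\le M$, define
$$\langle\phi\rangle_k=\sum_n\mathbb E\sum_{x\in U\cap E_k}\phi(\tau_n(x)),\qquad\langle\phi\rangle=\sum_{k=1}^M\langle\phi\rangle_k.$$
The contribution of a pair $(n,x)$ is a function of $(V_n,h(x))$. By (2) with $T=T_0\cup\{x\}$, **these quantities do not depend on $\theta$**. This is our only use of privacy. We write $\langle\tau\rangle$ when $\phi$ is the identity.

**Lemma 6 (Weight of the uncached positions).** *With $\beta=1-\frac{M-1}{MN}$,*
$$\langle\tau\rangle\ge\frac{L'}{\beta+\rho_\delta}-o(L).$$

**Proof:** Let $\theta\le M$ and $y>0$. The set $X=\{x\in U:\mu(x)\le y\}$ is contained in $\{\tau_n\le y\}$ for every $n$. By Lemmas 4 and 5 and the subadditivity of entropy,
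$$\sum_n\sum_{x\in\mathcal G_n}\tau_n(x)\mathbf 1[\tau_n(x)\le y]\ge\sum_nf_n(X)\ge F(X)\ge|X\cap E_\theta|+\mu(X\setminus E_\theta)-\xi.\tag{8}$$

Put $\eta=\beta+2\rho_\delta$ and $c=1/(M\eta)$. Define
$$\phi(\tau)=\min\{\tau,c\},\qquad\psi(\tau)=\max\{0,1-c/\tau\},\qquad\psi(0)=0.$$
Average (8) over $y$ with the probability density $c/y^2$ on $[c,\infty)$. The event $y\ge\tau$ has probability $1-\psi(\tau)$, and $\tau(1-\psi(\tau))=\phi(\tau)$. We obtain
$$\sum_n\sum_{x\in\mathcal G_n}\phi(\tau_n(x))\ge\sum_{x\in U\cap E_\theta}\big(1-\psi(\mu(x))\big)+\sum_{x\in U\setminus E_\theta}\phi(\mu(x))-\xi.$$

On the left, use $\phi\le c$ on $\mathcal G_n\setminus U$. On the right, use $\psi(\mu)\le\sum_n\psi(\tau_n)$ and $\phi(\mu)\ge\frac1N\sum_n\phi(\tau_n)$. Taking expectations and applying (7) gives
$$\frac{\rho_\delta}\eta L'+\langle\phi\rangle\ge L'-\langle\psi\rangle_\theta+\frac1N\big(\langle\phi\rangle-\langle\phi\rangle_\theta\big)-o(L).$$
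Averaging over $\theta=1,\dots,M$ yields
$$\Big\langle\beta\phi+\frac\psi M\Big\rangle\ge\frac{\beta+\rho_\delta}\eta L'-o(L).\tag{9}$$

We claim that, for all $\tau\ge0$,
$$\beta\phi(\tau)+\frac{\psi(\tau)}M\le\frac{(\beta+\eta)^2}{4\eta}\,\tau=\frac{(\beta+\rho_\delta)^2}\eta\,\tau.\tag{10}$$
For $\tau\le c$, this follows from $4\beta\eta\le(\beta+\eta)^2$. For $\tau>c$, put $v=c/\tau$. The left side divided by $\tau$ is then $\beta v+\eta v(1-v)$, which is at most $(\beta+\eta)^2/(4\eta)$. Combining (9) and (10) proves the lemma. ∎

**Proof of Theorem 2:** Take $\theta=K$. For each realization of $(h,Q_{1:N})$,
$$\sum_nH(A_n)\ge I(A_{1:N};W_K\mid Z)+H(A_{1:N}\mid Z,W_K)=L'-\xi+F(U).$$
Moreover, $F(U)\ge f_n(U)\ge\tau_n(U)$ for every $n$. Conditioning does not increase entropy, so averaging over $n$ and over the realizations gives
$$D\ge L'+\frac{\langle\tau\rangle}N-o(L)\ge L'\left(1+\frac1{N(\beta+\rho_\delta)}\right)-o(L),$$
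by Lemma 6. Finally, $N(\beta+\rho_\delta)=\frac1{q_\delta}-\frac{K-2}{K-1}$, where $q_0=q$. Dividing by $L$ and letting $L\to\infty$ completes the proof. ∎

## VI. Further Examples

Let $N=2$ and $r=\frac12$, so that $\rho=1$ and $q=\frac14$. We use the basic code with $a=1$ and $b=2$.

For $K=2$, each message has 12 live and 12 dead slots. Each database forms a $4\times4$ binary array that satisfies one parity check, and sends 15 bits. This is a 1-private scheme with $L=48$ and cost $\frac{30}{48}=\frac58$, which is optimal.

For $K=3$ and $1\le t\le L^{o(1)}$, the bounds are $\frac9{14}\le D_t^*(\frac12)\le\frac{21}{32}$. They differ by less than $0.014$.

## VII. Gap Analysis

**Lemma 7.** *For all $N$, $K$ and $r$, we have $\bar D(r)-\tilde D(r)\le\frac{1-r}K$.*

**Proof:** Put $\lambda=\frac{K-2}{K-1}$. Extending the sum in $\bar D(r)$ to infinity gives
$$\frac{\bar D(r)-\tilde D(r)}{1-r}\le\frac q{1-q}-\frac q{1-\lambda q}=\sum_{j\ge1}(1-\lambda^j)q^{j+1}.$$
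The right side increases with $q$, and $q\le\frac12$. At $q=\frac12$, it equals $1-\frac{K-1}K=\frac1K$. ∎

## VIII. Comparisons with Other Cache-Aided PIR Models

The table lists the download cost divided by $1-r$. The first row restates achievable costs from [6, Corollary 1 and Lemma 5] in terms of $\rho$. The other two rows are optimal costs.

| Knowledge of each database | $K=2$ | $K\to\infty$ |
|---|---|---|
| Its own share [6] | $1+\frac{1-\min\{\rho,1\}}N$ | $\frac N{N-1+\min\{\rho,1\}}$ |
| Its own share and $1\le t\le L^{o(1)}$ probes | $1+\frac{1-\rho/(1+\rho)}N$ | $\frac N{N-1+\rho/(1+\rho)}$ |
| The whole cache [4] | $1+\frac1N$ | $\frac N{N-1}$ |

In both columns, probing replaces $\min\{\rho,1\}$ by $\rho/(1+\rho)$. Since $0<\rho/(1+\rho)<\min\{\rho,1\}$, the middle row lies strictly between the other two for every $0<r<1$.

The models also differ for large caches, for every $K$. In [6], the cost is $1-r$ once $r\ge\frac1N$, so privacy requires no extra download. With one probe, Theorem 2 gives a cost of at least $(1-r)(1+q)$, which exceeds $1-r$ for every $r<1$.

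## IX. Conclusion

We studied PIR with partially known uncoded prefetching when each database can also probe the cache. For $1\le t\le L^{o(1)}$, we determined the optimal download cost for two messages and in the limit of many messages. In these cases, all of the loss is caused by the first probe. For other $K$, we determined the cost to within $\frac1K$. A sufficiently small linear number of probes still leaves a gain over a fully known cache.

We have not determined the exact cost for $3\le K<\infty$, or under perfect privacy for polynomially many probes. Our schemes for many probes need very long messages, and we have not tried to minimize their length.

## X. Appendix

### A. Proof of Theorem 3

We use two standard facts about algebraic-geometry codes.

- For each prime power $p$, there are curves over $\mathbb F_{p^2}$ of genus $g\to\infty$ with $\nu+1$ rational points, where $\nu/g\to p-1$ [21].
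- Fix one rational point and an integer $e>2g-2$. Evaluate, at the other $\nu$ points, the functions whose only pole is at the fixed point and has order at most $e$. The resulting code has dimension at most $e-g+1$ and dual distance at least $e-2g+2$ [22, Chapter 2].

Let $C$ and $C^+$ be these codes for $e=3g$ and $e=6g$. Any $g$ coordinates of a uniform word of $C$ are independent and uniform. Coordinatewise products of two words of $C$ lie in $C^+$, and $\dim C^+\le5g+1$.

Fix a power of two $p$ with $p-1>10KN$. For large $g$, we have $K\dim C^+\le\nu/(2N)$ and $\nu\le pg$. Split $\{1,\dots,\nu\}$ into sets $I_1,\dots,I_p$ of size at most $g$. For each $l$ and $i_0\in I_l$, choose $c_{i_0}\in C$ that restricts on $I_l$ to the indicator of $i_0$.

Message $k$ has one symbol $w(k,i,y)\in\mathbb F_{p^2}$ for each $1\le i\le\nu$ and each $y\in(\mathbb F_{p^2})^p$. The user draws independent uniform words $u_{k,l}\in C$. The symbol $(k,i,y)$ is live if
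$$y_l=u_{k,l}(i)+\mathbf 1[k=\theta,\ i\in I_l]\qquad\text{for }l=1,\dots,p.$$
Each pair $(k,i)$ has exactly one live symbol, whose content we call $w_k(i)$. For any $g$ such pairs, the live vectors $y$ are independent and uniform, whatever $\theta$ is. No labels are needed, so (T1) holds with $t=g$.

The output has two parts. The first consists of $\sum_{i,y}c(i)w(k,i,y)$, for every $k$ and every $c$ in a basis of $C^+$. When dead symbols are zero, it gives $\sum_ic(i)w_k(i)$ for all $k$ and all $c\in C^+$.

The second part contains, for every $l$ and $i_0\in I_l$, the sum
$$\sum_{k,i,y}y_l\,c_{i_0}(i)\,w(k,i,y).$$
When dead symbols are zero, this equals
$$w_\theta(i_0)+\sum_k\sum_iu_{k,l}(i)\,c_{i_0}(i)\,w_k(i).$$
Since $u_{k,l}c_{i_0}\in C^+$, the first part of the output cancels the double sum. Thus (T2) holds. We have a $g$-template with $\Theta(g)$ cells, constant load $p^{2p}-1$, and cost at most $1+\frac1{2N}$.

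The basic code with $a=b=B=2$ has no dead cells. It is therefore a $t$-template for every $t$, with cost $\sum_{j<K}N^{-j}\ge1+\frac1N$. Place just enough copies of it beside the template above to bring the load down to at most $\rho$.

The algebraic part still holds a fraction of the live cells that is bounded away from zero. Hence the total cost is below $\sum_{j<K}N^{-j}$ by a positive constant. Lemma 1 gives $g$-private schemes with $L=\Theta(g)$, which proves the theorem. ∎

### B. Proof of Corollary 2

For the converse, take $T_0=\emptyset$ in Section V. Each $\langle\phi\rangle_k$ is a sum of $NL$ expectations of bounded functions of $(V_n,h(x))$. Under the weaker privacy constraint, it changes by $o(L)$ when $\theta$ changes. The rest of the proof is unaffected.

For achievability, fix one $B$-template from Section IV-D with $B>1/\alpha$, and apply Lemma 1 to $\Theta(L)$ independent copies of it. The proof of that lemma shows that the distribution of $(Q_n,\mathbb H_n)$ does not depend on $\theta$. It also shows that the conditional distribution of $h|_T$ does not depend on $\theta$, unless $\pi_n$ sends more than $B$ cells of one copy into $T$.

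The injection $\pi_n$ is uniform, so any given $B+1$ cells all land in $T$ with probability at most $(t/L)^{B+1}$. Each copy has a constant number of cells. By the union bound, the total variation distance is $O(L^{1-\alpha(B+1)})=o(1)$. As in Theorem 1, the cost can be made arbitrarily close to $\bar D(r)$. ∎
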